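# Refuting an Information Cost Can Take Exponentially Many Menus

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst observes an agent's state-dependent choices from several menus and tests a hypothesized information cost without knowing the agent's utility. If all available actions are always used, the cycle test of Lipnowski and Ravid finds any inconsistency within $n$ menus, where $n$ is the number of actions. We show that no comparably local test exists once actions may go unused. Take $n\ge4$ actions, $d\ge 2$ states, and any cost satisfying smoothness, strict convexity, and interiority conditions, such as mutual information. The worst-case number of menus needed for a refutation is within a constant factor of $q(n-\log_2q)$, where $q=\min\{d,2^{n-3}\}$. For mutual information, an exponential bound also survives noise. With $n$ large and exponentially many states, a data set can remain inconsistent under all errors of up to two percentage points, although any $2^{n/2}$ of its menus are consistent.

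## 1. Introduction

Revealed-preference tests of costly information acquisition usually take the agent's utility as known (Caplin and Dean, 2015; Caplin, Dean, and Leahy, 2022; Denti, 2022). Lipnowski and Ravid (2023), henceforth LR, show that variation in the menu can substitute for this knowledge. Under a smooth cost, each observed choice reveals the payoff differences between the actions it uses, and these differences must sum to zero around cycles of menus. The resulting test is local: with $n$ actions, a data set that fails it has a failing part with at most $n$ menus.

LR prove that their test is exact when the agent takes every available action in every state. Yet inattentive agents routinely ignore some actions (Caplin, Dean, and Leahy, 2019), and LR give a two-menu example in which the test then misses an inconsistency. In this paper, we ask how much more a test must look at to catch every inconsistency.

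Our measure is the *witness number*: the largest size of a data set that is inconsistent with the cost, but becomes consistent when any one menu is removed. Every exact test, whatever its form, must sometimes use that many menus together.

Theorem 1 determines the witness number up to a constant factor. It applies to every full-support prior on $d\geq2$ states, every $n\ge4$, and every smooth cost with strictly convex derivatives under which the actions in use are used in all states. The witness number lies between $\Phi/5$ and $3\Phi$, where

$$\Phi=q\,(n-\log_2 q),\qquad q=\min\{d,2^{n-3}\}.$$

Thus it has order $nd$ when states are few. When $d\ge2^{n-3}$, a refutation can require more than an eighth of all conceivable menus. Neither bound depends on the cost or the prior, and the hard data sets leave at most one action unused in each menu.

The inconsistency behind Theorem 1 may be slight, so one might hope that local tests at least catch substantial violations. Theorem 2 rules out this hope for mutual information, in environments with many actions and exponentially many states. It exhibits a data set whose uniform distance from every consistent data set exceeds $1/50$, and in which any $2^{n/2}$ menus are exactly consistent. By contrast, Proposition 1 shows that for smooth costs, cycles remain enough if every available action is used in *some* state. The cycle test therefore extends to data sets with full support, and no equally local test goes beyond them.

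The closest work is LR, whose model and reduction to posterior-separable costs we use. To our knowledge, the only previously known witnesses in their setting have at most $n$ menus. Our optimality condition for unused actions is the Lagrangian lemma of Caplin, Dean, and Leahy (2022), written with a convex conjugate as in Bloedel, Denti, and Pomatto (2026). Its multiplier is the ignorance equivalent of Müller-Itten, Armenter, and Stangebye (2023). That unused actions can be checked one at a time also underlies an axiom of de Oliveira and Mensch (2026). We claim no novelty for these tools.

The question of how many observations a violation requires is classical. Shafer (1977) and Peters and Wakker (1996) study it for revealed-preference cycles in demand, and Fishburn (1996) for cancellation conditions. Seshadri and Ugander (2019) bound the sample size needed to test the logit model across menus. Our obstacle differs from theirs, because it is present even when choice probabilities are observed exactly.

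## 2. Model

There is a set $A$ of $n$ actions and a set $\Omega$ of $d$ states, both finite. The prior $\mu_0$ has full support, and $\mathbb E$ denotes expectation under it. A **utility** $u$ gives each action $a$ a payoff vector $u_a\in\mathbb R^\Omega$. A **menu** is a nonempty set $B\subseteq A$.

*Choices.* A **stochastic choice rule** (SCR) over $B$ is a family $s=(s_a)_{a\in B}$, where $s_a(\omega)$ is the probability of taking $a$ in state $\omega$. Let $p^s_a=\mathbb E[s_a]$. The **support** of $s$ consists of the actions with $p_a^s>0$, which we call *used*. A used action reveals the posterior $\mu^s_a(\omega)=\mu_0(\omega)s_a(\omega)/p^s_a$. The SCR is **fully mixed** if every used action has positive probability in every state.

*Costs.* An **information policy** is a distribution over posteriors with mean $\mu_0$. It is **simple** if it has finite support. The SCR $s$ reveals the policy $p^s=\sum_ap^s_a\delta_{\mu^s_a}$. As in LR, the cost $C$ maps policies into $[0,\infty]$ and is convex, lower semicontinuous, and increasing in the Blackwell order. An SCR is **$u$-optimal over $B$** if it maximizes

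$$\mathbb E\Big[\sum_{a\in B}u_as_a\Big]-C(p^s)$$

among SCRs over $B$.

A convex, lower semicontinuous $c:\Delta\Omega\to\mathbb R$ is a **derivative** of $C$ at $p$ if every finite-cost $p'$ has

$$\lim_{\epsilon\searrow0}\frac{C(p+\epsilon(p'-p))-C(p)}{\epsilon}=\int c\,\mathrm d(p'-p).$$

The function $c$ is **differentiable** at $\mu$, with **tangent** $f\in\mathbb R^\Omega$, if $f\cdot\mu=c(\mu)$ and its directional derivative from $\mu$ toward any belief $\mu'$ equals $f\cdot(\mu'-\mu)$.

**Assumption 1.**

1. *The cost is finite at every simple policy.*
2. *At every simple policy whose posteriors have full support, the cost has a strictly convex derivative that is differentiable at those posteriors.*
3. *For every utility and menu, every optimal SCR is fully mixed.*

The first two parts are LR's Assumption A2(i)–(ii), with strict convexity added. LR derive the third from an infinite-slope condition. We assume the conclusion directly because their condition, as written, differentiates along mixtures of policies, and posterior-separable costs are affine along such mixtures.

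*Data.* A **data set** consists of a collection $\mathcal B$ of menus and an SCR $\beta^B$ over each $B\in\mathcal B$. A utility $u$ **rationalizes** it if each $\beta^B$ is $u$-optimal over $B$, and it is **consistent** if some utility does so. It has **full support** if each $\beta^B$ uses all of $B$, and it is **fully mixed** if each $\beta^B$ is.

A data set is **minimally inconsistent** if it is inconsistent, but deleting any one menu makes it consistent. The **witness number** $W$ is the largest number of menus in such a data set. Equivalently, $W$ is the smallest number such that a data set is consistent whenever all its parts with at most $W$ menus are.

### Example Cost Functions

**Example 1** (Posterior-separable costs). Let $C(p)=\int c\,\mathrm dp$, where $c$ is finite, lower semicontinuous, strictly convex, and differentiable at full-support beliefs. Suppose that at every other belief, $c$ has slope $-\infty$ toward the prior. Then Assumption 1 holds. To see its third part, mix an SCR with the state-independent SCR that has the same action frequencies. Every posterior moves toward the prior, which saves costs at an infinite rate unless the SCR was fully mixed. **Mutual information** is the case $c(\mu)=\sum_\omega\mu(\omega)\log[\mu(\omega)/\mu_0(\omega)]$.

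**Example 2** (Transformed costs). Let $\psi:\mathbb R_+\to\mathbb R_+$ be convex and differentiable, with $\psi'(0)>0$. Composing $\psi$ with a cost from Example 1 preserves Assumption 1, although the result need not be posterior separable.

## 3. Where Cycles Suffice

Suppose that, for each observed menu $B$, the cost has a derivative at $p^{\beta^B}$ that is differentiable at the revealed posteriors. Let $f_{a,B}$ be its tangent at the posterior revealed by $a$. A **cycle** is a sequence $a_0B_1a_1\ldots B_Na_N$ in which $a_N=a_0$ and $\beta^{B_i}$ uses both $a_{i-1}$ and $a_i$. Its **sum** is

$$\Gamma=\sum_{i=1}^N\big(f_{a_i,B_i}-f_{a_{i-1},B_i}\big)\in\mathbb R^\Omega .$$

LR's Corollary 1 says that a fully mixed data set with full support is consistent if and only if every cycle satisfies the **cycle equation** $\Gamma=0$. The first of these two restrictions on the data is easy to remove. The next result does not use Assumption 1.

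**Proposition 1.** *Suppose $C$ is finite at simple policies, and consider a full-support data set for which the tangents above exist. It is consistent if and only if $\Gamma(\omega)\ge0$ for every cycle with distinct $a_1,\ldots,a_N$ and every state $\omega$ such that $\beta^{B_i}_{a_{i-1}}(\omega)>0$ for all $i$. In particular, if it is inconsistent, then so is some part of it with at most $n$ menus.*

The reason is that, with full support, every restriction on the utility involves a single state. Each state then contributes a system of difference inequalities, to which the familiar potential argument applies (e.g., Rochet, 1987).

## 4. Unused Actions: An Impossibility Result

An unused action reveals no posterior. Ignoring it is optimal only if it is unattractive at *every* posterior, and this requirement ties the states together. For a derivative $c$, define

$$\rho_c(g)=\max_{\mu\in\Delta\Omega}\,[\,g\cdot\mu-c(\mu)\,].$$

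**Lemma 1.** *Suppose Assumption 1 holds. Let $s$ be a fully mixed SCR over $B$ with support $T$, let $c$ be a derivative at $p^s$ as in that assumption, and let $f_a$ be its tangent at $\mu^s_a$. Fix $b\in T$, and define the **entry function** $e(v)=\rho_c(f_b+v)$. Then $s$ is $u$-optimal over $B$ if and only if*

$$u_a-u_b=f_a-f_b\ \text{ for all }a\in T,\qquad e(u_a-u_b)\le0\ \text{ for all }a\in B\setminus T.$$

*The function $e$ is convex and differentiable, with $e(0)=0$ and $\nabla e(0)=\mu^s_b$.*

The lemma gives an exact test for fully mixed data: one solves a system of convex constraints in $u$. Our main result shows that this system cannot be broken into small pieces.

**Theorem 1.** *Suppose Assumption 1 holds, $n\ge4$, and $d\ge2$. Let $q=\min\{d,2^{n-3}\}$ and $\Phi=q(n-\log_2q)$.*

1. *Some minimally inconsistent data set has*
$$q\left\lfloor\frac{n-1-\log_2q}{2}\right\rfloor+2$$
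*menus. It is fully mixed, leaves at most one action unused in each menu, and satisfies every cycle equation.*
2. *We have $W\le nd$. If $d\le2^{n-3}$, we also have $W\le\Phi+n^2$.*

*Consequently, $\Phi/5\le W\le3\Phi$.*

For intuition, suppose the agent uses $b$ but ignores $z$ in many menus, and let $v=u_z-u_b$ be the unknown advantage of $z$. By Lemma 1, each such menu requires $\mu_b\cdot v\le0$, where $\mu_b$ is the posterior that $b$ reveals there. Near $v=0$, this is approximately all it requires.

The posterior $\mu_b$ depends on the other actions on offer. We introduce $k$ *specialists*, each excellent in some states and terrible in the rest. When stakes are high, the agent takes $b$ almost exactly when all available specialists are terrible, whatever her cost. By varying the set of specialists, we make $b$ reveal up to $\min\{d,2^k\}$ linearly independent posteriors.

We then add an observation in which the agent always takes $z$ over some action $w$. We choose $u_w$ so that this observation requires $\nu\cdot v>0$, where $\nu$ is the average of those posteriors. The requirements are contradictory. By linear independence, however, the contradiction disappears when any one of them is dropped. Finally, we connect many such pairs $(b,z)$ in series. Each pair costs two actions and contributes $q$ indispensable menus.

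The upper bound reflects a tradeoff. Group together actions that are used together. The data determine payoffs within each group, so $r$ groups leave $(r-1)d$ unknowns, and Helly's theorem limits the number of indispensable menus. Many groups, on the other hand, must be small, and small groups admit few distinct supports.

## 5. Tests with Noisy Data

Measure the distance between two data sets on the same menus by the largest difference in a conditional choice probability, over all menus, actions, and states. This is the uniform distance that LR use for single menus. The next result shows that, under mutual information, exponentially many menus can be needed even to expose a violation of fixed size.

**Theorem 2.** *Let the cost be mutual information. For every $k\ge1$, there is an environment with $n=3k+3$ actions and $\binom{2k}k+1$ states, and a fully mixed data set, such that:*

1. *every data set on the same menus within distance $1/50$ of it is inconsistent;*
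2. *every part of it with at most $(16/5)^k/(20k)$ menus is consistent.*

Because $16/5>2^{3/2}$, the bound in the second part exceeds $2^{n/2}$ for large $k$. The same then holds for every large $n$, by adding at most two actions that appear in no menu.

The construction assigns a menu to each of exponentially many rare states. Ignoring $z$ in that menu caps the payoff of $z$ in that state. Together, the caps imply that another action is much better than $z$ on an event of probability one half. The agent nevertheless always takes $z$ over that action. If most of the caps are missing, this choice has an innocent explanation: $z$ may be very good in the uncapped states.

## 6. Discussion

*Costs That Are Infinite at the Boundary.* The log-likelihood ratio cost of Pomatto, Strack, and Tamuz (2023) violates the first part of Assumption 1. Theorem 1 still holds for it when all its off-diagonal parameters are positive. More generally, the theorem holds for posterior-separable costs whose lower semicontinuous $c$ is finite, strictly convex, and differentiable at full-support beliefs, and infinite elsewhere. The appendix gives the small changes needed.

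*Scope of the Bounds.* The witness number is a worst case over collections of menus. Observing further menus may uncover a shorter refutation. The bounds also concern evidence rather than computation, since Lemma 1 reduces the test to convex feasibility. Finally, exponentially large witnesses require exponentially many states, because $W\le nd$.

*Remaining Gaps.* As $n-\log_2d\to\infty$, Theorem 1 places $W/\Phi$ between $1/2-o(1)$ and $1+o(1)$. We do not know the right constant. We prove the noise-robust bound only for mutual information. Our assumption also excludes powers of mutual information with exponent above one, whose derivative at the uninformative policy is zero.

## A. Proof Appendix

### A.1. Section 3 Proofs

*Proof of Proposition 1.* Under the stated hypotheses, LR's Proposition 3 says that $\beta^B$ is $u$-optimal over $B$ if and only if, in each state $\omega$, every action taken with positive probability maximizes $u_a(\omega)-f_{a,B}(\omega)$ over $a\in B$. Consistency therefore means that, for each $\omega$, one can solve

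$$u_{a'}(\omega)-u_a(\omega)\le f_{a',B}(\omega)-f_{a,B}(\omega)\quad\text{whenever }a,a'\in B\in\mathcal B\text{ and }\beta^B_a(\omega)>0.$$

View each inequality as an arc from $a$ to $a'$ whose length is the right-hand side. Summing inequalities shows that solvability rules out cycles of negative length. Conversely, suppose no simple cycle has negative length. Then letting $u_a(\omega)$ be the least length of a possibly empty path ending at $a$ solves the system. A simple cycle has at most $n$ arcs. ∎

### A.2. Section 4 Proofs

*Proof of Lemma 1.* LR's Lemma 3 states that if $C$ is finite at simple policies and $c$ is a derivative at $p^s$, then $s$ is optimal under $C$ if and only if it is optimal under the cost $p\mapsto\int c\,\mathrm dp$. We work with the latter cost. Let $\lambda=u_b-f_b$. The conditions in the lemma say that $u_a-\lambda=f_a$ for $a\in T$, and $\rho_c(u_a-\lambda)\le0$ for $a\in B\setminus T$.

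Any SCR $t$ over $B$ yields the payoff

$$\lambda\cdot\mu_0+\sum_{a:\,p^t_a>0}p^t_a\big[(u_a-\lambda)\cdot\mu^t_a-c(\mu^t_a)\big].$$

Under the conditions, every bracket is nonpositive, and every bracket vanishes at $t=s$. So the conditions are sufficient.

For necessity, an action taken with joint probabilities $y\in\mathbb R^\Omega_+$ contributes $\|y\|_1\,c(y/\|y\|_1)$ to the cost. For $a\in T$, this function has gradient $f_a$ at $y=p^s_a\mu^s_a$. Take a belief $\nu$, an action $a'\in T$, and another action $a\in B$. Shift joint probability $\epsilon\nu(\omega)$ from $a'$ to $a$ in each state. This is feasible for small $\epsilon>0$ because $s$ is fully mixed. The payoff's right derivative at $\epsilon=0$ is

$$\begin{cases}(u_a-f_a)\cdot\nu-(u_{a'}-f_{a'})\cdot\nu&\text{if }a\in T,\\ u_a\cdot\nu-c(\nu)-(u_{a'}-f_{a'})\cdot\nu&\text{if }a\notin T.\end{cases}$$

Nonpositivity for all $\nu$, $a$, and $a'$ gives the conditions.

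Finally, $\rho_c$ is finite and convex, and strict convexity of $c$ makes its maximizer unique. Hence $\rho_c$ is differentiable, with gradient equal to the maximizer (Rockafellar, 1970, Theorems 23.5 and 25.1). At $f_b$, the maximizer is $\mu^s_b$ and the maximum is zero. ∎

We now set up the lower bound. Let

$$k=\lceil\log_2q\rceil\ge1,\qquad m=\left\lfloor\frac{n-1-\log_2q}2\right\rfloor\ge1,$$

so that $k+2m+1\le n$. We use the specialists $K=\{1,\ldots,k\}$ and further actions $b_1,\ldots,b_m$, $z_1,\ldots,z_m$, and $w$.

List the subsets of $K$ in order of size, and let $\mathcal T$ consist of the first $q$. This family is closed under taking subsets. It contains all singletons, because $q>2^{k-1}\ge k$. Since $q\le d$, we can fix a surjection $\sigma:\Omega\to\mathcal T$. Given a stake $L>0$, each $a\in K$ has payoffs

$$u_a(\omega)=\begin{cases}-L&\text{if }a\in\sigma(\omega),\\ L&\text{otherwise.}\end{cases}$$

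The next lemma shows that high stakes generate many independent posteriors.

**Lemma 2.** *For every $R>0$, all sufficiently large $L$ have the following property. Let $b\notin K$ have any payoffs with $\|u_b\|_\infty\le R$. For each nonempty $T\in\mathcal T$, let $s^T$ be any optimal SCR over $T\cup\{b\}$, and let $\mu^T$ be the posterior revealed by $b$. Then each $s^T$ has support $T\cup\{b\}$. Moreover, for every belief $\nu\ge q^{-m}\mu_0$, the $q$ vectors $\nu$ and $(\mu^T)_{T\ne\varnothing}$ are linearly independent.*

*Proof.* Let $L>R$, and let $\bar\kappa<\infty$ be the largest cost of the finitely many deterministic SCRs. Compare $s^T$ with an SCR that takes a best action in every state. Because costs are nonnegative, the expected gross payoff of $s^T$ falls short by at most $\bar\kappa$. So if an action is worse than the best by at least $L-R$ in state $\omega$, it is taken there with probability at most

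$$\frac{\bar\kappa}{(L-R)\mu_0(\omega)}.$$

This bound vanishes as $L\to\infty$, uniformly in $u_b$.

If $T\subseteq\sigma(\omega)$, then $b$ is best by a margin of at least $L-R$. Otherwise, $b$ is worse than the best action by at least that margin. If $a\in T$ and $\sigma(\omega)=T\setminus\{a\}$, then $a$ is best by at least that margin. Such a state exists for every $a\in T$, as does a state with $\sigma(\omega)=T$. Hence $s^T$ uses all its actions for large $L$, and $\mu^T$ converges uniformly to

$$\pi^T=\mu_0\big(\,\cdot\mid T\subseteq\sigma(\omega)\big).$$

Form a matrix with rows and columns indexed by $\mathcal T$, in the listed order. Its $(T,S)$ entry is $\pi^T(\sigma^{-1}(S))$ for $T\ne\varnothing$, and its $(\varnothing,S)$ entry is $\nu(\sigma^{-1}(S))$. The $(T,S)$ entry vanishes unless $T\subseteq S$, so the matrix is triangular. Its diagonal entries are at least $q^{-m}\min_\omega\mu_0(\omega)$, and all its entries lie in $[0,1]$. For large $L$, replacing each $\pi^T$ with $\mu^T$ therefore leaves it nonsingular, uniformly in $\nu$. ∎

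*Proof of Theorem 1, part 1.*

**Step 1: Payoffs.** Let $c^0$ be a derivative at the uninformative policy $\delta_{\mu_0}$ as in Assumption 1. Let $f^0$ be its tangent at $\mu_0$, and let $e^0(v)=\rho_{c^0}(f^0+v)$. By Lemma 1, always taking $b$ is optimal over $\{a,b\}$ if and only if $e^0(u_a-u_b)\le0$.

For each full-support belief $\nu$, choose $g(\nu)\in\mathbb R^\Omega$ so that $\mu\mapsto(f^0+g(\nu))\cdot\mu$ supports $c^0$ at $\nu$. Then

$$e^0(g(\nu))=0,\qquad\nabla e^0(g(\nu))=\nu,\qquad g(\mu_0)=0.$$

Supporting functions are bounded on compact subsets of the simplex's relative interior (Rockafellar, 1970, Theorem 24.7). So some $G$ bounds $\|g(\nu)\|_\infty$ over all $\nu\ge q^{-m}\mu_0$. Fix $L$ as in Lemma 2, with $R=mG+1$.

Start from $\nu_0=\mu_0$ and $u_{b_1}=0$, and proceed recursively for $j=1,\ldots,m$. For each nonempty $T\in\mathcal T$, choose an optimal SCR $s^{j,T}$ over $T\cup\{b_j\}$, and let $\mu^{j,T}$ be the posterior revealed by $b_j$. Set

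$$\nu_j=\frac1q\Big(\nu_{j-1}+\sum_{T\ne\varnothing}\mu^{j,T}\Big),\qquad u_{b_{j+1}}=u_{b_j}+g(\nu_j)\ \text{ if }j<m.$$

Finally, set $u_w=u_{b_m}+g(\nu_m)+\eta\mathbf 1$, where $\eta\in(0,1]$ is chosen in Step 4. By induction, $\nu_j\ge q^{-j}\mu_0$, and the payoffs of $w$ and of every $b_j$ are bounded by $R$. Hence Lemma 2 applies at every stage.

**Step 2: The data.** Write $z_0=b_1$. The data set contains the following observations.

- (a) For each $j$ and each nonempty $T\in\mathcal T$, the agent chooses $s^{j,T}$ from $T\cup\{b_j,z_j\}$, leaving $z_j$ unused.
- (b) For each $j$, she always takes $z_{j-1}$ from $\{z_{j-1},z_j\}$.
- (c) She always takes $z_m$ from $\{z_m,w\}$.
- (d) From $\{1,w\}$, she chooses some $u$-optimal SCR. By Lemma 2, it uses both actions.

These are $mq+2$ distinct menus, each with at most one unused action. All observations are fully mixed. Each observation that uses two or more actions is $u$-optimal over its support. So Lemma 1 gives $f_{a,B}-f_{a',B}=u_a-u_{a'}$ for distinct actions used together, and all cycle equations hold.

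**Step 3: Inconsistency.** Call a utility *aligned* if it agrees with $u$ on $K\cup\{b_1,\ldots,b_m,w\}$. The supports in (a) and (d) connect these actions, and Lemma 1 determines payoff differences within each support. Adding a common vector to all payoffs does not affect choice. Hence, if any utility rationalizes the data, an aligned one does.

Describe an aligned utility $u'$ by the vectors $v_j=u'_{z_j}-u_{b_j}$, and put $v_0=0$. Let $e^{j,T}$ be the entry function of $s^{j,T}$ relative to $b_j$. Every aligned utility rationalizes (d). By Lemma 1, it rationalizes the observations in (a), (b), and (c), respectively, if and only if

$$e^{j,T}(v_j)\le0,\tag{1}$$

$$e^0\big(g(\nu_{j-1})+v_j-v_{j-1}\big)\le0,\tag{2}$$

$$e^0\big(g(\nu_m)-v_m\big)\le-\eta.\tag{3}$$

For (3), we used $e^0(v+\eta\mathbf 1)=e^0(v)+\eta$.

Each left-hand side is a convex, differentiable function of $v=(v_1,\ldots,v_m)$ that vanishes at $v=0$. Their linearizations at zero are, respectively,

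$$\ell_{j,T}(v)=\mu^{j,T}\cdot v_j,\qquad\ell_{j,\varnothing}(v)=\nu_{j-1}\cdot(v_j-v_{j-1}),\qquad-\nu_m\cdot v_m.$$

The definition of $\nu_j$ gives $q\,\nu_j\cdot v_j=\nu_{j-1}\cdot v_{j-1}+\sum_{T\in\mathcal T}\ell_{j,T}(v)$. Iterating,

$$\nu_m\cdot v_m=\sum_{j=1}^m q^{\,j-m-1}\sum_{T\in\mathcal T}\ell_{j,T}(v).\tag{4}$$

A convex function lies above its linearization. So (1) and (2) make the right-hand side of (4) nonpositive, whereas (3) requires $\nu_m\cdot v_m\ge\eta>0$. The data set is inconsistent.

**Step 4: Minimality.** By Lemma 2, for each $j$, the vectors $\nu_{j-1}$ and $(\mu^{j,T})_{T\ne\varnothing}$ are linearly independent. Choosing $v_1,\ldots,v_m$ in turn, we can therefore give the $mq$ forms $\ell_{j,T}$ any values we like.

Delete one menu from (a) or (b). Choose $v$ so that the forms of the retained menus equal $-1$, and the form of the deleted menu is large enough to make (4) positive. For small $t>0$, differentiability implies that $tv$ satisfies all retained instances of (1) and (2), and that

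$$e^0\big(g(\nu_m)-tv_m\big)<0.$$

None of these choices depends on $\eta$. There are finitely many deletions, so one sufficiently small $\eta$ makes (3) hold for all of them. Fix such an $\eta$.

If (c) is deleted, $v=0$ rationalizes the rest. If (d) is deleted, take $v=0$ and lower the payoff of $w$ by $\eta$ in every state. Thus deleting any menu restores consistency. ∎

*Proof of Theorem 1, part 2.* Consider a minimally inconsistent data set with $N$ menus. Join two actions if some observation uses both, and let $K_1,\ldots,K_r$ be the resulting connected components of $A$. Write $y=n-r+1$. We first show that

$$N\le\min\big\{\,y+(n-y)d,\ \ n^2+(n-y)2^y\,\big\}.\tag{5}$$

This is immediate if $N\le y$, so suppose $N>y$. Each observation is then consistent on its own, and hence fully mixed.

Select a family $\mathcal F$ of at most $n-r$ observed menus whose supports generate the same components. One can do so by repeatedly adding a menu that merges components. For every observed $B$, the family $\mathcal F\cup\{B\}$ is a proper part of the data set, and so is consistent. Let $u^*$ rationalize $\mathcal F$, and let $U$ be the set of utilities $u$ such that $u_a-u^*_a$ depends only on the component of $a$. By Lemma 1, every utility that rationalizes $\mathcal F$ belongs to $U$.

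*The first bound.* For each observed $B$, the members of $U$ under which $\beta^B$ is optimal form a convex set. These sets have empty intersection. They are invariant under adding a common vector to all payoffs, and $U$ has dimension $(r-1)d$ modulo such additions. By Helly's theorem (Rockafellar, 1970, Theorem 21.6), some subcollection of at most $(r-1)d+1$ of them has empty intersection. Their menus, together with $\mathcal F$, are inconsistent. Minimality gives $N\le n-r+(r-1)d+1$, which is the first bound in (5).

*The second bound.* Let $\beta^B$ have support $T\subseteq K_i$. Some member of $U$ makes $\beta^B$ optimal over $B$, because $\mathcal F\cup\{B\}$ is consistent. On $K_i$, members of $U$ differ only by a common vector. So every member of $U$ makes $\beta^B$ optimal over $B\cap K_i$.

Lemma 1 checks unused actions one at a time. Hence $u\in U$ makes $\beta^B$ optimal over $B$ if and only if, for each $z\in B\setminus K_i$, the menus $T$ and $T\cup\{z\}$ have the same optimal value under $u$. Say that $B$ *imposes* these pairs $(T,z)$. The condition attached to a pair does not depend on which menu imposes it.

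Every observed $B\notin\mathcal F$ must impose a pair that no other menu imposes. Otherwise, a utility that rationalizes the other menus would belong to $U$ and would also rationalize $B$. So $N-|\mathcal F|$ is at most the number of pairs $(T,z)$ in which $T$ is a nonempty subset of a component and $z$ lies outside that component. In particular, $r\ge2$.

At most $n(n-1)$ pairs have $|T|=1$. To count the rest, choose a representative of each component, and let $E$ be the set of the other $n-r$ actions. Associate with $(T,z)$ the set $X=(T\cup\{z\})\cap E$. Since $|T|\ge2$, the set $T\cap E$ is nonempty. There are three cases.

- If $X$ lies in one component, then $z$ is the representative of another component, and $T$ is $X$ with or without its representative. This gives at most $2(r-1)$ pairs.
- If $X$ meets two components and $|X|=2$, then $z$ is one element of $X$, and $T$ consists of the other and its representative. This gives two pairs.
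- If $X$ meets two components and $|X|\ge3$, then $z$ is the element of $X$ that is alone in its component, and $T$ is $X\setminus\{z\}$ with or without its representative. This gives at most two pairs.

So at most $2(r-1)2^{n-r}=(n-y)2^y$ pairs have $|T|\ge2$, which proves (5).

The first bound in (5) gives $W\le nd$. Now let $d\le2^{n-3}$. If $y\ge\log_2d$, the first bound gives $N\le n+\Phi$. If $y<\log_2d$, the second gives $N\le n^2+\Phi$, because $y\mapsto(n-y)2^y$ is increasing for $y\le n-3$. This proves part 2.

It remains to derive the constants. We have $n-\log_2q<2m+3\le5m$, so part 1 gives $W\ge\Phi/5$. For the upper bound:

- If $d\ge2^{n-3}$, then $W<2^n=\tfrac83\Phi$.
- If $d<2^{n-3}$ and $d\le2^{n/2}$, then $W\le nd\le2\Phi$.
- If $2^{n/2}<d<2^{n-3}$, then $n^2\le6\cdot2^{n/2}\le6d\le2\Phi$, so $W\le\Phi+n^2\le3\Phi$. ∎

### A.3. Section 5 Proofs

Write $x_a=\exp(u_a)$. Under mutual information, an SCR $s$ is $u$-optimal over $B$ if and only if, with $D=\sum_{b\in B}p^s_bx_b$,

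$$s_a=\frac{p^s_ax_a}{D}\quad\text{and}\quad\mathbb E\Big[\frac{x_a}{D}\Big]\le1\qquad\text{for all }a\in B\tag{6}$$

(Matějka and McKay, 2015; Caplin, Dean, and Leahy, 2019).

*Proof of Theorem 2.* The actions are the specialists $K=\{1,\ldots,2k\}$, a ladder $w_0,\ldots,w_{k+1}$, and $z$. Let $N=\binom{2k}k$, so that $4^k/(2\sqrt k)\le N\le4^k/2$. Each $k$-element subset of $K$ is a *rare state*, with probability $1/(2N)$. One further state, $*$, has probability $1/2$.

Let $H=2\cdot5^{k+1}$, $M=2kH$, and $\theta=(M+3)/(3M+1)>1/3$. For $a\in K$ and rare $\omega$, set

$$x_a(\omega)=\begin{cases}1&\text{if }a\in\omega,\\ M&\text{otherwise,}\end{cases}\qquad x_a(*)=\theta,\qquad x_{w_i}(\omega)=5^i,\qquad x_{w_i}(*)=5^{-i}.$$

The data set has four kinds of menus:

- (a) $\{a,w_0\}$, for each $a\in K$;
- (b) $\{w_{i-1},w_i\}$, for $i=1,\ldots,k+1$;
- (c) $S\cup\{z\}$, for each $k$-element set $S\subseteq K$;
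- (d) $\{w_{k+1},z\}$.

In (a)–(c), the agent ignores $z$, and in each state she takes each other available action with probability proportional to its $x$. In (d), she always takes $z$.

In every menu, the used actions are equally likely ex ante. For (b) and (c), this follows from symmetry. For (a), the ex-ante probability of $a$ is

$$\frac14\cdot\frac12+\frac14\cdot\frac M{M+1}+\frac12\cdot\frac{\theta}{1+\theta}=\frac12.$$

So (6) holds for all used actions, whatever the payoff of $z$.

**Part 2.** Keep all menus in (a), (b), and (d), and at most $J=N^2/5^{k+1}$ menus in (c). Note that $J\ge(16/5)^k/(20k)$. Let $x_z(\omega)=N$ if $\omega$ is rare and the menu $\omega\cup\{z\}$ is kept. Let $x_z=H$ in the other rare states, and let $x_z(*)=\theta/2$.

In a kept menu $S\cup\{z\}$, we have $D=\frac1k\sum_{a\in S}x_a$. This equals $1$ in state $S$, is at least $M/k=2H$ in the other rare states, and equals $\theta$ in state $*$. Since $N\le H$,

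$$\mathbb E\Big[\frac{x_z}D\Big]\le\frac N{2N}+\frac12\cdot\frac H{2H}+\frac12\cdot\frac12=1.$$

In (d), we have $D=x_z$, and

$$\mathbb E\Big[\frac{x_{w_{k+1}}}{x_z}\Big]\le\frac J{2N}\cdot\frac{5^{k+1}}N+\frac{5^{k+1}}{2H}+\frac{5^{-(k+1)}}{\theta}\le\frac12+\frac14+\frac3{25}<1.$$

Thus (6) holds in all kept menus, and they are consistent.

**Part 1.** Suppose a data set within distance $1/50$ is rationalized by some utility, and write $x'$ for its exponentiated payoffs. In what follows, $s$, $p$, and $D$ refer to this data set. Fix a rare state $\omega$.

In menus (a) and (b), both ex-ante probabilities lie in $[0.48,0.52]$. By (6), any two used actions satisfy $x'_a/x'_b=(s_a/s_b)(p_b/p_a)$. In the original data, $a\in\omega$ is taken from $\{a,w_0\}$ with probability $1/2$ in state $\omega$, and $w_i$ is taken from $\{w_{i-1},w_i\}$ with probability $5/6$. Hence

$$\frac{x'_a(\omega)}{x'_{w_0}(\omega)}\le\Big(\frac{13}{12}\Big)^2\ \text{ for }a\in\omega,\qquad\frac{x'_{w_i}(\omega)}{x'_{w_{i-1}}(\omega)}\ge\frac{61}{14}\cdot\frac{12}{13}>4.$$

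In the menu $\omega\cup\{z\}$, we have $s_z(\omega)\le1/50$. By (6), $D(\omega)(1-s_z(\omega))=\sum_{a\in\omega}p_ax'_a(\omega)$. Therefore

$$D(\omega)\le\frac{50}{49}\Big(\frac{13}{12}\Big)^2x'_{w_0}(\omega)\le\frac65\,x'_{w_0}(\omega).$$

The inequality in (6) for $z$ implies $x'_z(\omega)\le2N\,D(\omega)$. Combining these bounds,

$$x'_z(\omega)\le\frac{12N}5\,4^{-(k+1)}\,x'_{w_{k+1}}(\omega)\le\frac3{10}\,x'_{w_{k+1}}(\omega)$$

in every rare state.

Finally, in menu (d) we have $s_z\ge49/50$, so $D=p_zx'_z/s_z\le\frac{50}{49}x'_z$. The rare states have total probability $1/2$. Hence

$$\mathbb E\Big[\frac{x'_{w_{k+1}}}D\Big]\ge\frac12\cdot\frac{49}{50}\cdot\frac{10}3>1,$$

contradicting (6). ∎

### A.4. Supplement to Section 6

Suppose $C(p)=\int c\,\mathrm dp$, where $c$ is lower semicontinuous, is finite, strictly convex, and differentiable at full-support beliefs, and is infinite elsewhere. Optimal SCRs have finite cost, so they are fully mixed. Lemma 1 holds with $c$ itself in place of the derivative. Its proof no longer needs LR's Lemma 3, and considers only full-support $\nu$.

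In Lemma 2, replace the deterministic comparison SCR with its mixture with the uniform SCR, putting weight $\epsilon$ on the latter. The costs of these finitely many mixtures are bounded by some $\bar\kappa_\epsilon<\infty$, and mixing loses at most $2L\epsilon$ in gross payoff. The bound on the probability of a mistake becomes

$$\frac{\bar\kappa_\epsilon+2L\epsilon}{(L-R)\mu_0(\omega)}.$$

Choosing $\epsilon$ small and then $L$ large makes this bound arbitrarily small. The rest of the proof of Theorem 1 is unchanged.
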